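\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PSPACE}{\textup{\textsf{PSPACE}}}
\newcommand{\NP}{\textup{\textsf{NP}}}
\newcommand{\coNP}{\textup{\textsf{coNP}}}
\newcommand{\Ptime}{\textup{\textsf{P}}}
\newcommand{\block}[1]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}#1\end{minipage}}\end{center}}

\begin{document}

\title{On the hardness of designing obviously strategyproof\\ mechanisms for set systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferraioli, Meier, Penna and Ventre characterized the set systems with small type domains whose optimum, with ties broken in a fixed order, can be implemented by an obviously strategyproof (OSP) mechanism. We prove that the design problem becomes \PSPACE-complete when the designer may break ties freely or settle for an approximation. This holds for deterministic mechanisms, for every fixed target ratio, with at most two types per agent, and with all feasible solutions listed in the input.

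For $n$ elements and $N$ listed solutions, it is \PSPACE-hard to tell best OSP ratio $1$ from $\Omega(\log N)$, and ratio $5$ from $n^{1-\varepsilon}$, while ratio $n$ is always easy to achieve. For succinctly described families the gap is $1$ versus $n^{1-\varepsilon}$. Unless $\Ptime=\PSPACE$, the same gaps separate polynomial-time OSP mechanisms from unrestricted ones, although the underlying optimization is trivial. For path auctions in directed graphs, it is \NP-hard to tell ratio $2$ from $n/5$.
\end{abstract}

\section{Introduction}

A mechanism is \emph{obviously strategyproof} (OSP) if, whenever an agent moves, the worst outcome of a truthful move is at least as good for her as the best outcome of a lie \citep{Li17}. Such a mechanism asks very little reasoning of its participants. This paper is about how much it asks of the designer.

We consider \emph{set systems}: each agent owns an element with a private cost, and the designer wants to buy a feasible set of minimum total cost. If strategyproofness is enough, then incentives cause no computational difficulty, because VCG payments turn an efficient exact algorithm into an efficient mechanism \citep{NR01}. For OSP, the optimum is not always implementable. \citet{FMPV18} determine when it is, for agents with at most three types and relative to a fixed order in which ties are broken. Either some subdomain contains an obstruction, or one can build the mechanism greedily, by always making a query that is safe at that moment. \citet{GL22} find a similar picture for arbitrary fixed choice rules, and take it as evidence that OSP adds little to the designer's computational burden.

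A designer, however, usually starts from an objective and is free to choose the rule. She can break ties as she likes, and she can settle for an approximation. This suggests the following question.
\begin{quote}
\emph{Can the characterization, and the automatic construction that comes with it, be extended to find the best OSP mechanism for a given set system, or at least a good one?}
\end{quote}

\paragraph{An illustrative example.}
Let $A$ and $B$ be disjoint lists of $r\ge2$ agents, each of cost $0$ or $1$, and let these be the only feasible solutions. These are the two parallel paths studied by \citet{FMPV18}. An OSP mechanism cannot learn the cost of an agent $e\in A$ without making a promise. It may promise not to select $e$ if she is expensive, and then it risks paying $r$ for $B$ when $A$ costs $1$. Or it may promise to select $e$ if she is cheap, and then it risks paying for $A$ when $B$ is free. So no ratio below $r$ is possible.

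Now also allow $A$ together with any prefix of $B$, and $B$ together with any prefix of $A$. The optimum is unchanged on every profile. Yet the mechanism can now scan both lists and keep its promises, and ratio $2$ becomes possible (Lemma~\ref{lem:race}). If all supersets of $A$ and of $B$ are allowed, the ratio is $1$. Thus the best OSP ratio depends on solutions that an optimization algorithm never has to look at. We use these solutions to hide a hard problem inside an easy one.

\subsection{Our contribution}

Under standard complexity assumptions, we answer the question in the negative. Throughout, mechanisms are deterministic, $n$ is the number of elements, and each element has either a known cost or two possible costs. Costs are non-negative, may differ between elements, and are written in binary.

\bigskip
\centerline{\begin{minipage}{0.85\textwidth}
{\bf Main Theorem (informal).} {\em It is \PSPACE-complete to decide whether a set system, given as a list of $N$ solutions, has an optimal OSP mechanism. Unless $\Ptime=\PSPACE$, polynomial-time OSP mechanisms lose a factor $\Omega(\log N)$ on some instances that have an optimal OSP mechanism, and a factor $n^{1-\varepsilon}$ on some instances that have a $5$-approximate one.}
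\end{minipage}}
\bigskip

\noindent
If the solutions are described succinctly, the loss is $n^{1-\varepsilon}$ even when an optimal OSP mechanism exists (Theorem~\ref{thm:main}). A descending auction always achieves ratio $n$ in polynomial time, so the exponent cannot be improved. In all these instances the optimum is found by scanning a short list, and VCG is efficient. Hence efficiency and OSP each cost at most a constant factor alone, but nearly a factor $n$ together. As a warm-up, we show this phenomenon for path auctions in directed graphs, with a gap of $2$ versus $n/5$ unless $\Ptime=\NP$ (Theorem~\ref{thm:paths}).

These results delimit the characterization of \citet{FMPV18}. A characterization by short, efficiently checkable obstructions puts the design problem in \coNP. Unless $\PSPACE=\coNP$, there is therefore none for optimal mechanisms with arbitrary tie-breaking, and none for any fixed approximation ratio. The boundary is sharp: when optima are unique, ratio $1$ is a \coNP\ question, while ratio $1+\delta$ is \PSPACE-hard for every $\delta>0$ (Proposition~\ref{prop:unique}). We also show, with no complexity assumption, that fixed orders are a real restriction. There is an instance with an optimal OSP mechanism for which no tie-breaking order can be implemented (Proposition~\ref{prop:order}).

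The proof makes the mechanism play a quantified Boolean formula. Its promises are the existential moves, and the answers of certain agents are the universal moves. The difficulty is that a mechanism may question any agent at any time. We must punish every query made out of turn by a large factor. At the same time, a mechanism that plays well has to be exactly optimal on all profiles, most of which do not encode a play at all.

\subsection{Related work}

The closest works are \citet{FMPV18} and its sequel \citep{FMPV19}, which adds an algorithm for testing the characterizing conditions. \citet{GL22} show that OSP-implementability of a \emph{given} choice rule is decidable in polynomial time from a payoff table, and is \coNP-complete when the rule is a circuit. Our results are consistent with theirs: the hardness comes from having to choose the rule. We know of no earlier computational hardness of approximation for the best OSP ratio of an instance.

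OSP mechanisms for larger domains have been characterized as greedy algorithms of a suitable kind \citep{FPV21,FV23b}, a class that includes deferred-acceptance auctions \citep{MS20,DGR17}. \citet{Zha26} determines the worst-case ratio of randomized OSP mechanisms for welfare maximization in downward-closed set systems. The lower bounds in this line of work exhibit instances on which no good mechanism of the class exists. Ours concern instances on which one does.

Computational separations between truthful mechanisms and algorithms go back to \citet{PSS08}; see also \citet{DV12}. There the optimization problem is itself \NP-hard. The complexity of automated mechanism design was first studied by \citet{CS02}. Encoding a quantified formula in a problem of adaptive discovery is a familiar idea, used for example for the Canadian traveller problem \citep{PY91}. A traveller, though, can only observe the edges next to her, so the order of discovery is built into that model.

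\section{Preliminaries}

\noindent{\bf Set systems.}
An instance consists of a set $E$ of $n$ elements, a non-empty family $\F\subseteq 2^E$ of \emph{solutions}, and a domain $D_e$ of one or two non-negative rationals for each $e\in E$. An element with a single value is \emph{fixed}. The other elements are \emph{agents}, and each has a \emph{low} type $L_e$ and a \emph{high} type $H_e>L_e$. A set of agents is low (high) if all its members are. A profile $\bb$ picks $b_e\in D_e$ for every $e$. The cost of $P\in\F$ is $\sum_{e\in P}b_e$, and $\OPT$ is the minimum cost of a solution.

An instance is \emph{listed} if $\F$ is written out in full. It is \emph{succinct} if $\F$ is given by a membership circuit, together with a list of solutions such that every solution contains one on the list. In both cases an optimum can be found by scanning the list.

\smallskip\noindent{\bf Obvious strategyproofness.}
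We use the implementation trees of \citet{FMPV18}. With two types, a node at which an agent's action depends on her type reveals that type, and all other internal nodes can be contracted. So a mechanism is a binary tree in which each internal node asks a not yet questioned agent whether she is low or high. Each leaf specifies a solution and payments to the agents. The utility of an agent is her payment, minus her true cost if she is selected. The mechanism is \emph{OSP} if, at each node and for each type of the agent asked there, every leaf below the truthful answer gives her at least as much utility as every leaf below the other answer.

A mechanism is \emph{$\rho$-approximate} if its solution costs at most $\rho\cdot\OPT$ on every profile. We write $\rho^*$ for the least $\rho\geq1$ for which the instance has a $\rho$-approximate OSP mechanism.

\smallskip\noindent{\bf Efficient mechanisms.}
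An \emph{efficient mechanism} is a polynomial-time algorithm that receives an instance and the answers so far, and returns either the next agent to ask or the final solution. Our lower bounds do not require it to compute payments. It is enough that payments making its tree OSP exist.

\section{Queries as promises}

Call a query to $e$ \emph{accepting} if $e$ is selected at all leaves below the answer ``low''. Call it \emph{rejecting} if $e$ is selected at no leaf below the answer ``high''. The next lemma is the two-value case of two-cycle monotonicity \citep{FMPV18}; see also \citet{FPV21}, and \citet{FV23a} for payments. We prove it for completeness.

\begin{lemma}\label{lem:promise}
A tree with solutions at its leaves can be made OSP by payments if and only if every query is accepting or rejecting.
\end{lemma}
\begin{proof}
Suppose a query to $e$ is neither. Then some leaf below ``low'' does not select $e$ and pays her $p$, and some leaf below ``high'' selects her and pays her $p'$. OSP requires $p\ge p'-L_e$ and $p'-H_e\ge p$, which contradicts $L_e<H_e$.

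Conversely, assign one valid kind to each query. Pay $H_e$ to a selected agent $e$. Pay an unselected agent $H_e-L_e$ if she received an accepting query, and $0$ otherwise. Below an accepting query, the low type has utility $H_e-L_e$ at every leaf, while the high type gets at least $0$ by telling the truth and exactly $0$ by lying. Below a rejecting query, the high type has utility $0$ at every leaf, while the low type gets at least $0$ by telling the truth and exactly $0$ by lying.
\end{proof}

An agent is \emph{accepted} if she answers ``low'' to an accepting query, and \emph{rejected} if she answers ``high'' to a rejecting query. To design an OSP mechanism, it thus suffices to declare the kind of each query and to return a solution that contains all accepted agents and no rejected agent. Two easy upper bounds follow. The first is a standard descending auction.

\begin{proposition}\label{prop:easy}
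\begin{enumerate}[label=(\roman*),noitemsep]
\item If a solution avoiding a given set of elements can be found in polynomial time whenever one exists, then there is an efficient $n$-approximate OSP mechanism. This covers listed instances, succinct instances and path auctions.
\item For listed instances, deciding whether $\rho^*\le\rho$ is in \PSPACE.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Keep a set of discarded elements, initially empty, and call a solution a survivor if it avoids them. Let $u_e$ be the largest value of $D_e$ consistent with the answers so far. Repeatedly pick the undiscarded element $e$ with largest $u_e$, breaking ties by index. If its cost is unknown, ask for it. If its cost is known and some survivor omits $e$, discard $e$. Otherwise stop and return any survivor. (If every element gets discarded, the empty solution is feasible and we return it.) A query is rejecting if some survivor omits $e$, and accepting otherwise. When we stop at $e$, every element of the output costs at most $b_e$. Every solution contains $e$ or a discarded element, so $\OPT\ge b_e$.

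(ii) We may assume that all agents are asked, since a query that does not affect the output is accepting or rejecting. Consider the game in which the designer repeatedly picks a new agent and a kind of query, and an opponent picks the answer. The designer wins if, in the end, some solution of cost at most $\rho\cdot\OPT$ contains all accepted agents and no rejected one. By Lemma~\ref{lem:promise}, she has a winning strategy exactly when $\rho^*\le\rho$. The game has at most $2n$ moves, so it can be solved in polynomial space.
\end{proof}

Both of our constructions use the following balancing procedure, of a kind common in online algorithms. A \emph{race} is run on a list of disjoint groups of agents, each group being ordered. In each step, take the first group among those that have given the fewest high answers. If all its agents have been asked, this group \emph{wins}. Otherwise make an accepting query to its next agent. We also allow a race to start after one group has received accepting queries, in order, up to and including its first high agent. The \emph{accepted prefix} of a group is the prefix that ends with its last accepted agent; it is empty if there is none.

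\begin{lemma}\label{lem:race}
Suppose the winner of a race contains $c$ high agents. Then every group contains at least $c$ high agents, and every group listed before the winner contains more than $c$. Every accepted prefix contains at most $c$ high agents.
\end{lemma}
\begin{proof}
The first two claims restate the rule by which the winner is chosen in the last step. For the third, consider an agent accepted during the race. When she was asked, her group had given no more high answers than the eventual winner, hence at most $c$. An agent accepted before the race has no high agent before her.
\end{proof}

\subsection{Warm-up: path auctions}

In a path auction the elements are the arcs of a directed graph, and the solutions are its simple paths from $s$ to $t$.

\begin{theorem}\label{thm:paths}
Consider path auctions with $n>10$ arcs, in which every domain is $\{0\}$ or $\{0,1\}$. It is \NP-hard to distinguish $\rho^*\le2$ from $\rho^*\ge n/5$. Unless $\Ptime=\NP$, no efficient mechanism is OSP and has ratio below $n/5$ on all such instances with $\rho^*\le 2$.
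\end{theorem}
\begin{proof}
Given a directed graph with distinct terminals $s_1,t_1,s_2,t_2$, it is \NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ \citep{FHW80}. Call such a pair a \emph{linkage}. We may assume that $t_j$ is reachable from $s_j$, that no arc enters $s_j$, and that no arc leaves $t_j$, for $j=1,2$. Let the graph have $a$ arcs and put $r=a+4$.

Add vertices $s,t$ and arcs $(s,s_1)$, $(s,s_2)$. For $j=1,2$, add a path $\Lambda_j$ that starts at $t_j$ and runs through $r$ new vertices. Add an arc from its last vertex to $t$, and a \emph{return arc} from each of its new vertices to $s_{3-j}$. The arcs of $\Lambda_1$ and $\Lambda_2$ have domain $\{0,1\}$, and all other arcs cost $0$. There are $n=5r$ arcs. Every solution contains all of $\Lambda_1$ or all of $\Lambda_2$, and $\OPT$ is the smaller of their costs.

Suppose there is a linkage. Run a race on $\Lambda_1,\Lambda_2$, and say that $\Lambda_2$ wins; the other case is symmetric. If no arc of $\Lambda_1$ was accepted, go from $s$ through $s_2$, $t_2$ and $\Lambda_2$ to $t$. Otherwise go from $s$ to $s_1$, follow the linkage to $t_1$, traverse the accepted prefix of $\Lambda_1$, return to $s_2$, follow the linkage to $t_2$, and finish along $\Lambda_2$. This path is simple and contains all accepted arcs. By Lemma~\ref{lem:race} it costs at most $2\cdot\OPT$.

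Conversely, let $\M$ be OSP with ratio below $r$. It must make a query, because no path has cost $0$ whenever $\OPT=0$. By symmetry, say it first asks $e\in\Lambda_1$. Let $\bb$ be the profile in which exactly $e$ and $\Lambda_2$ are high. Then $\OPT=1$ and every path avoiding $e$ costs at least $r$, so $\M$ selects $e$. The query is therefore not rejecting, and by Lemma~\ref{lem:promise} it is accepting. Let $\bb'$ be the opposite profile, in which exactly $e$ and $\Lambda_2$ are low. On $\bb'$ the output contains $e$ and costs $0$, so it also contains $\Lambda_2$. It thus reaches $t_1$, leaves $\Lambda_1$ by a return arc to $s_2$, and continues to $t_2$. Being simple, it must have started with the arc $(s,s_1)$. Hence it contains a linkage.

This proves the first claim. For the second, run the efficient mechanism to find $e$, run it on $\bb'$, and check whether its output contains a linkage.
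\end{proof}

\section{Set systems}

We reduce from the problem of deciding the truth of a formula
\[
\Phi=\forall v_1\,\exists x_1\cdots\forall v_m\,\exists x_m\ \psi ,
\]
where $\psi$ is a disjunction of $q\ge1$ \emph{terms}, each a conjunction of literals. This problem is \PSPACE-complete: negate a quantified formula in conjunctive normal form \citep{SM73}, and insert dummy variables so that the quantifiers alternate.

\subsection{The construction}

Fix an integer $r\ge2$, which will determine the gap. There are $k=m+1$ \emph{levels}. The last one corresponds to dummy variables $v_k,x_k$ that do not occur in $\psi$. Put
\[
\eta_i=(4r^3)^{k+1-i},\qquad h_i=2r\eta_i\quad(1\le i\le k+1),\qquad
\tau_i=r\,h_{i+1}=\frac{\eta_i}{2r}\quad(1\le i\le k).
\]
For $1\le i\le k$ these numbers satisfy
\begin{equation}\label{eq:scales}
r\sum_{j=i+1}^{k}\eta_j\le h_{i+1}\le\tau_i
\qquad\text{and}\qquad
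\tau_i+h_{i+1}<\eta_i .
\end{equation}

\noindent{\bf Elements.}
Level $i$ has five ordered \emph{groups} $G_i^{00},G_i^{01},G_i^{10},G_i^{11},Z_i$, each made of $r$ agents with domain $\{0,\eta_i\}$. It also has two fixed elements: $a_i$ of cost $\tau_i$, and $a_i'$ of cost $h_{i+1}$. Finally there are $k+1$ agents $y_1,\dots,y_{k+1}$, called \emph{switches}, where $y_i$ has domain $\{0,h_i\}$. In total $n=k(5r+3)+1\le7kr$.

Let $G_i$ be the union of the four groups $G_i^{vx}$. Let $G_{<i}=\bigcup_{j<i}G_j$ and $G=\bigcup_{j\le k}G_j$, and define $Z_{<i}$ and $Z$ in the same way. The group $G_i^{vx}$ stands for the moves $v_i=v$ and $x_i=x$. It \emph{agrees} with a term $C$ if these two moves falsify no literal of $C$. Let $R_i(C)$ be the union of the groups $G_j^{vx}$ with $j<i$ that agree with $C$.

\smallskip\noindent{\bf Solutions.}
For each level $i$ and $x\in\{0,1\}$ put
\begin{align*}
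X_i^{0x}&=G_{<i}\cup G_i^{0x}\cup\{y_i,\,y_{i+1},\,a_i\},\\
X_i^{1x}&=G_{<i}\cup G_i^{1x}\cup\{y_{i+1},\,a_i\},\\
B_i&=G_{<i}\cup G_i^{00}\cup G_i^{01}\cup\{y_i,\,a'_i\}.
\end{align*}
The solutions are the set $G$ and, for each level $i$:
\begin{itemize}[noitemsep]
\item the \emph{guard} $B_i$;
\item the \emph{exits} $X_i^{vx}\cup S$, for $v,x\in\{0,1\}$ and $S\subseteq G_i\cup Z_i$;
\item the \emph{records} $Z\cup R_i(C)\cup S$, for each term $C$ and $S\subseteq G_i$.
\end{itemize}
In the \emph{full instance} all such sets $S$ are allowed. In the \emph{sparse instance} $S$ must meet every group in a (possibly empty) prefix.

We call $G$, $Z$, the $B_i$ and the $X_i^{vx}$ the \emph{base solutions}; note that $Z$ is a record of level $1$. Every solution contains one of these $5k+2$ sets, so they determine $\OPT$ in both instances. Because of the fixed elements,
\begin{equation}\label{eq:early}
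\text{every exit or guard of a level smaller than $i$ costs at least $h_i$}\qquad(i\le k+1).
\end{equation}
In particular, only $G$ and the records can have cost $0$.

The intended play is as follows. The switch $y_i$ announces $v_i$, with ``low'' meaning $0$. The mechanism replies with $x_i$ by accepting agents of $G_i^{v_ix_i}$. It cannot avoid doing so, because the groups of a level compete like the two lists in the introduction. If $y_i$ is high, the exits $X_i^{0x}$ are too expensive to help. If $y_i$ is low, the guard makes it unsafe to accept from $G_i^{1x}$. At the end the mechanism may need a record containing all the agents it has accepted, and there is one only if the play satisfies a term.

\subsection{Necessary condition}

Let $\M$ be an $(r-1)$-approximate OSP mechanism for the full or the sparse instance. We extract from $\M$ a winning strategy for the existential player.

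Given bits $v_1,\dots,v_i$, let $D^i$ be the set of profiles in which
\begin{itemize}[noitemsep]
\item $G_{<i}$ and $Z_{<i}$ are low;
\item for each $j\le i$, the switch $y_j$ is low if $v_j=0$ and high if $v_j=1$;
\item if $v_i=1$, then $G_i^{00}$ and $G_i^{01}$ are low.
\end{itemize}
The agents not constrained by these conditions are \emph{open} in $D^i$. A group is either entirely open or has no open agent. For $j\ge i$, the groups $G_j^{10}$, $G_j^{11}$ and $Z_j$ are open.

Walk down the tree of $\M$ from the root, answering as $D^i$ prescribes. Let $u_i$ be the first node that is a leaf or asks an open agent. Every profile of $D^i$ reaches $u_i$.

\begin{lemma}\label{lem:move}
The node $u_i$ is an accepting query to an agent $e_i\in G_i^{v_i0}\cup G_i^{v_i1}$.
\end{lemma}
\begin{proof}
All profiles below belong to $D^i$. We describe one by naming its high open agents; all other open agents are low.

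\smallskip\noindent\emph{The node is not a leaf.}
If $Z_k$ is high, then $G$ is the only solution of cost $0$, so $\M$ returns it. If instead $G_k^{10}$ is high, then $Z$ costs $0$ and $G$ does not, so $\M$ does not return $G$. Hence $u_i$ asks an open agent $e$.

\smallskip\noindent\emph{The query is not rejecting.}
If $e$ lies in a group, let $\Gamma$ be this group and $j$ its level. If $e$ is a switch, write $e=y_{j+1}$ and let $\Gamma=G_j^{10}$. In both cases $j\ge i$ and $\Gamma$ is open. Make $e$ high, together with all open groups of level $j$ other than $\Gamma$.

If $\Gamma=Z_j$, then $Z$ costs $\eta_j$. Otherwise $\Gamma=G_j^{vx}$ for some $v,x$, and $e$ is the only high agent of $X_j^{vx}$. Indeed, when $v=0$ the switch $y_j$ is low: it is open if $j>i$, and if $j=i$ then $v_i=0$ because $\Gamma$ is open. In all cases $\OPT\le\eta_j+\tau_j$.

We claim that every solution omitting $e$ costs at least $r\eta_j$. It suffices to check base solutions.
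\begin{itemize}[noitemsep]
\item Exits and guards of levels smaller than $j$ are covered by \eqref{eq:early}.
\item The set $G$, and exits and guards of levels larger than $j$, contain $G_j^{10}$ and $G_j^{11}$. At least one of these groups is high.
\item If $Z$ omits $e$, then $Z_j\neq\Gamma$ and $Z_j$ is high.
\item An exit or guard of level $j$ that omits $e$ contains a group of level $j$ other than $\Gamma$. If this group is open, it is high. If not, then $j=i$, $v_i=1$, and the solution contains $y_i$, which costs $h_i$.
\end{itemize}
Since $r\eta_j>(r-1)(\eta_j+\tau_j)$, the mechanism selects $e$ although she is high. So the query is not rejecting, and by Lemma~\ref{lem:promise} it is accepting.

\smallskip\noindent\emph{The agent lies in one of the two groups.}
On every profile of $D^i$ in which $e$ is low, the output contains $e$. In each of the following cases this contradicts the approximation guarantee.
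\begin{enumerate}
\item \emph{$e$ is a switch.} Make no open agent high. Then $\OPT=0$, while every solution containing a switch has positive cost.
\item \emph{$e\in Z$.} Make $Z_k\setminus\{e\}$ high. Then $G$ is the only solution of cost $0$, and it omits $e$.
\item \emph{$e\in G_j$ with $j>i$.} Make $G_i^{11}$ and $Z_i$ high. Then $X_i^{10}$ costs $\tau_i$. Every solution containing $e$ contains $G_i$ or $Z$, and so costs at least $r\eta_i>r\tau_i$.
\item \emph{$v_i=0$ and $e\in G_i^{10}\cup G_i^{11}$.} Make $Z_i$ and $(G_i^{10}\cup G_i^{11})\setminus\{e\}$ high. Then $B_i$ costs $h_{i+1}$. A solution containing $e$ is an exit of level $i$, or contains $G_i$ or $Z$. So it costs at least $\min\{\tau_i,\eta_i\}=r\,h_{i+1}$.
\end{enumerate}
The only open agents not covered by these cases are those of $G_i^{v_i0}\cup G_i^{v_i1}$.
\end{proof}

Define $x_i$ by $e_i\in G_i^{v_ix_i}$. It depends only on $v_1,\dots,v_i$, so this defines a strategy for the existential player.

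\begin{lemma}\label{lem:sound}
Fix $v_1,\dots,v_k$. Consider a profile of $D^k$ in which $Z$ and $e_k$ are low and some agent of $G$ is high. On this profile $\M$ returns a record $Z\cup R_k(C)\cup S$, where $C$ is satisfied by $(v_1,x_1,\dots,v_m,x_m)$. Consequently, the strategy is winning and $\Phi$ is true.
\end{lemma}
\begin{proof}
Since $D^k\subseteq D^i$, the profile reaches every node $u_i$. All of $e_1,\dots,e_k$ are low, so the output contains them. As $\OPT=0$ and $G$ has positive cost, the output is a record. It contains $e_k$, so it has the form $Z\cup R_k(C)\cup S$ with $S\subseteq G_k$. For $i\le m$ we get $e_i\in R_k(C)$, which means that $G_i^{v_ix_i}$ agrees with $C$. Hence the play satisfies $C$. A profile as in the statement exists for all $v_1,\dots,v_k$, because $G_k^{10}$ is open and has at least two agents.
\end{proof}

\subsection{The mechanism}

Now suppose that $\Phi$ is true. Fix a winning strategy, extended by $x_k=0$. The mechanism below works in rounds $i=1,\dots,k$. When round $i$ starts, all agents of $G_{<i}\cup Z_{<i}$ have been asked, $G_{<i}$ is low, and the accepted agents are exactly those of the groups $\Gamma_1,\dots,\Gamma_{i-1}$ chosen in the earlier rounds.

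\block{
Round $i$ of mechanism $\M_\Phi$:
\begin{enumerate}
\item Make a rejecting query to $y_i$. Let $v_i=0$ if she is low and $v_i=1$ otherwise. Let $x_i$ be the reply of the strategy, and put $\Gamma_i=G_i^{v_ix_i}$. Choose a term $C$ with which $\Gamma_1,\dots,\Gamma_{i-1}$ all agree.

The \emph{live} groups are $G_i^{10}$ and $G_i^{11}$; also $G_i^{00}$ and $G_i^{01}$ if $y_i$ is low; and also $Z_i$ if $Z_{<i}$ is low.
\item Make accepting queries to the agents of $\Gamma_i$, in order, stopping at the first high answer.
\item If there was a high answer, run a race on the live groups, with $Z_i$ listed first if it is live. In the full instance, let $S$ be the set of agents accepted in this round. In the sparse instance, let $S$ be the union of the accepted prefixes of the live groups. If $G_i^{vx}$ wins, return $X_i^{vx}\cup S$. If $Z_i$ wins, return $Z\cup R_i(C)\cup(S\cap G_i)$.
\item Otherwise make rejecting queries to all remaining agents of $G_i\cup Z_i$. If $G_i$ is low, go to the next round, or return $G$ if $i=k$.
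\item If $G_i$ is not low, return the first of the following that applies:
\begin{itemize}[noitemsep]
\item $Z\cup R_i(C)\cup\Gamma_i$, if $Z_{<i}\cup Z_i$ is low;
\item $B_i$, if all its agents are low;
\item $X_i^{v_ix_i}$.
\end{itemize}
\end{enumerate}
}

The term $C$ in Step 1 exists, because the play so far can be extended to a winning one.

\begin{lemma}\label{lem:complete}
If $\Phi$ is true, then $\M_\Phi$ is OSP. It is optimal on the full instance and $5$-approximate on the sparse instance.
\end{lemma}
\begin{proof}
\emph{Incentives.} Every output is feasible by construction. The groups $\Gamma_1,\dots,\Gamma_{i-1}$ lie in both $G_{<i}$ and $R_i(C)$, so every output of round $i$ contains them. It also contains the agents accepted in round $i$. For $B_i$ this holds because $y_i$ is then low, so $\Gamma_i\subseteq B_i$.

Next, each agent of the output who received a rejecting query is low. For $G_{<i}$ this holds at the start of the round. The switch $y_i$ and the set $Z_{<i}$ are used only when they are low, and earlier switches are never used. Agents of $G_i\cup Z_i$ receive rejecting queries only in Step 4, and the outputs of Steps 4 and 5 use only low agents of $G_i\cup Z_i$. By Lemma~\ref{lem:promise}, $\M_\Phi$ is OSP.

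\smallskip\noindent\emph{Cost.} If the output is $G$, its cost is $0$. Otherwise the mechanism stops in a round $i$ in which $G_i$ contains a high agent. Let $c(\Gamma)$ be the number of high agents in a group $\Gamma$. Call $X_i^{vx}$ live if $G_i^{vx}$ is live, and call $Z$ live if $Z_i$ is. These live solutions cost
\[
c(G_i^{vx})\,\eta_i+\sigma\qquad\text{and}\qquad c(Z_i)\,\eta_i+\sigma',
\]
respectively, where $\sigma$ is $\tau_i$ plus the cost of $y_{i+1}$, and $\sigma'$ is the cost of $\bigcup_{j>i}Z_j$. By \eqref{eq:scales},
\begin{equation}\label{eq:sigma}
0\le\sigma'\le h_{i+1}\le\sigma<\eta_i .
\end{equation}

We claim that an optimal base solution is either live, or is $B_i$ with all its agents low. First, $X_i^{10}$ costs less than $(r+1)\eta_i\le h_i$. This excludes exits and guards of smaller levels, by \eqref{eq:early}. It excludes the solutions containing $y_i$ when $y_i$ is high. It also excludes $Z$ when $Z$ is not live, since $Z$ then costs at least $\eta_{i-1}\ge h_i$.

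Second, suppose a solution contains two live groups $G_i^{v0},G_i^{v1}$ and at least one high agent of $G_i$. Then it contains at least $\min\{c(G_i^{v0}),c(G_i^{v1})\}+1$ high agents of $G_i$. By \eqref{eq:sigma}, it costs more than the cheaper of $X_i^{v0}$ and $X_i^{v1}$. With $v=1$, this excludes $G$ and the exits and guards of larger levels. With $v=0$, it excludes $B_i$ when $y_i$ is low and $B_i$ has a high agent. The claim follows.

Suppose the mechanism stops in Step 5. The three options cost $\sigma'$, $h_{i+1}$ and $\sigma$, respectively, whenever they apply. Every live exit costs at least $\sigma$, and $Z$ costs more than $\sigma$ if the first option does not apply. By the claim and \eqref{eq:sigma}, the first applicable option is optimal.

Suppose it stops in Step 3. Then $B_i$ has a high agent, namely $y_i$ if $v_i=1$, and an agent of $\Gamma_i$ if $v_i=0$. So some live solution is optimal. Let the winner of the race have $c$ high agents. By Lemma~\ref{lem:race}, no live group has fewer, and $Z_i$ has more if it is live and does not win. By \eqref{eq:sigma}, the live solution of the winner is optimal. The output adds to it only agents of $R_i(C)$, who are low, and agents of $S$. In the full instance $S$ is low too. In the sparse instance, each of the at most four other live groups contributes at most $c$ high agents, again by Lemma~\ref{lem:race}. They add at most $4c\,\eta_i\le4\cdot\OPT$ to the cost.
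\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon\le1/2$, and consider any one of the following settings.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Listed instances, with $\alpha=1$ and $\gamma=\frac17\log_2|\F|$.
\item Listed instances, with $\alpha=5$ and $\gamma=n^{1-\varepsilon}$.
\item Succinct instances, with $\alpha=1$ and $\gamma=n^{1-\varepsilon}$.
\end{enumerate}
Among instances with $\alpha<\gamma$, it is \PSPACE-hard to distinguish $\rho^*\le\alpha$ from $\rho^*>\gamma$. Unless $\Ptime=\PSPACE$, no efficient mechanism is OSP and $\gamma$-approximate on all instances with $\rho^*\le\alpha<\gamma$.
\end{theorem}
\begin{proof}
Use the full instance in (a) and (c), and the sparse instance in (b). By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, we have $\rho^*\le\alpha$ if $\Phi$ is true and $\rho^*>r-1$ if it is false. All costs are integers of $O(k\log r)$ bits. It remains to choose $r$ so that $\alpha<\gamma\le r-1$ and the instance has polynomial size.

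For (a), let $r=\max\{7,\lceil\log_2(7kq)\rceil\}$. Then
\[
2^{4r}\le|\F|\le k\left(4\cdot2^{5r}+q\,2^{4r}+1\right)+1\le7kq\,2^{5r}\le2^{6r}.
\]
So $\F$ can be listed in polynomial time, and $1<\gamma\le6r/7\le r-1$.

For (b) and (c), let $r=(14k)^{\lceil1/\varepsilon\rceil}$. Then $5<n^{1-\varepsilon}\le7k\,r^{1-\varepsilon}\le r/2\le r-1$. The sparse instance has $O(kq(r+1)^5)$ solutions, which can be listed in polynomial time. The full instance is succinct: membership is tested by checking $O(kq)$ pairs of inclusions, and the base solutions form the required list. This proves the first statement.

For the second, we build from $\Phi$ a formula that is always true, but whose first move is hard to find. Since \PSPACE\ is closed under complement, we can compute in polynomial time a formula $\Phi'$ of the same form, on new variables, that is true exactly when $\Phi$ is false. Write $\Phi=\Pi\,\psi$ and $\Phi'=\Pi'\psi'$, where $\Pi$ and $\Pi'$ are the quantifier prefixes. With two further variables $v,x$, put
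\[
\Phi^*=\forall v\,\exists x\ \Pi\ \Pi'\ \big[(x\wedge\psi)\vee(\neg x\wedge\psi')\big].
\]
After distributing $x$ and $\neg x$ over the terms, $\Phi^*$ has the required form. The move $x=1$ is winning exactly when $\Phi$ is true, and $x=0$ exactly when $\Phi$ is false. In particular $\Phi^*$ is true, so its instance has $\rho^*\le\alpha<\gamma$.

Suppose an efficient mechanism is OSP and $\gamma$-approximate on this instance. Take $v_1=0$, so that $y_1$ is the only agent who is not open in $D^1$. Then $u_1$ is the first or second query of the mechanism, and we can find $e_1$ in polynomial time. By Lemmas~\ref{lem:move} and~\ref{lem:sound}, the group of $e_1$ gives a winning first move for $\Phi^*$. This move tells us whether $\Phi$ is true.
\end{proof}

\begin{corollary}\label{cor:complete}
For every fixed rational $\rho\ge1$, it is \PSPACE-complete to decide whether a listed instance has a $\rho$-approximate OSP mechanism.
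\end{corollary}
\begin{proof}
Membership is Proposition~\ref{prop:easy}(ii). For hardness, use the full instance with $r=\lceil\rho\rceil+1$.
\end{proof}

\subsection{The role of ties}

Our instances have many optimal solutions. If the ties are removed, then exact optimality falls under the approach of \citet{FMPV18} and \citet{GL22}. Any slack in the ratio brings the hardness back.

\begin{proposition}\label{prop:unique}
Consider listed instances in which every profile has a unique optimal solution and no solution contains another. On these instances, deciding whether $\rho^*=1$ is in \coNP. For every fixed $0<\delta\le1/2$, it is \PSPACE-hard to distinguish $\rho^*\le1+\delta$ from $\rho^*>\max\{2,\frac1{14}\log_2|\F|\}$.
\end{proposition}
\begin{proof}
The first part follows the cited papers. Fix the types of some, but not all, agents, and call the others free. Say that this subdomain is \emph{stuck} if, for each free agent, it contains a profile where she is low and not in the optimum, and a profile where she is high and in the optimum. If no subdomain is stuck, an accepting or rejecting query is always available, and we obtain an optimal OSP mechanism. If some subdomain is stuck, follow the tree of any optimal mechanism, answering with the fixed types. The optimum is not constant on the subdomain, so we reach a query to a free agent. The first such query is neither accepting nor rejecting. Thus $\rho^*>1$ exactly when there is a stuck subdomain, and this is certified by at most $2n$ profiles.

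For the second part, take the instance of Theorem~\ref{thm:main}(a). Add to each solution a fixed element of its own, giving these elements distinct costs in $[1,1+\delta]$. No solution now contains another. The old costs are integers, so optima become unique. The OSP mechanisms of the two instances correspond to each other. Below, $\OPT$ refers to the old costs.

If $\Phi$ is true, then $\M_\Phi$ has new cost at most $\OPT+1+\delta$, while the new optimum is at least $\OPT+1$. If $\Phi$ is false, every OSP mechanism has old cost $K>(r-1)\OPT$ on some profile, and its new ratio is at least $K/(\OPT+2)$. Every positive old cost is at least $2r$. So this ratio is at least $r$ if $\OPT=0$, and more than $(r-1)/2$ otherwise. Finally, $(r-1)/2\ge\max\{2,\frac1{14}\log_2|\F|\}$.
\end{proof}

One might hope to handle ties by choosing the tie-breaking order well. A small case of our construction shows that this is not enough.

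\begin{proposition}\label{prop:order}
There is an instance with $27$ elements that has an optimal OSP mechanism, but for which there is no total order on $\F$ such that an OSP mechanism always returns the first optimal solution.
\end{proposition}
\begin{proof}
Take the full instance for $\Phi=\forall v_1\exists x_1\,(v_1\vee\neg v_1)$, with $r=2$ and $k=2$. By Lemma~\ref{lem:complete} it has an optimal OSP mechanism. Let $\M$ be any such mechanism. As $r-1=1$, Lemmas~\ref{lem:move} and~\ref{lem:sound} apply to it.

For $v\in\{0,1\}$, set $v_1=v$ and $v_2=1$, and let $e^v$ be the resulting agent $e_2$. Let $\bb^v$ be the profile of the corresponding set $D^2$ whose high open agents are $(G_2^{10}\cup G_2^{11})\setminus\{e^0,e^1\}$. The profiles $\bb^0$ and $\bb^1$ differ only in $y_1$. Both have $\OPT=0$, and no solution of cost $0$ contains a switch. So they have the same optimal solutions, and a fixed order would pick the same one for both. By Lemma~\ref{lem:sound}, however, the output of $\M$ on $\bb^v$ meets $G_1$ exactly in $G_1^{v0}\cup G_1^{v1}$. The two outputs are different.
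\end{proof}

\section{Conclusions}

For a fixed rule, a query that is safe now does no harm later, and this is why OSP mechanisms can be built greedily. Once the designer may choose among several acceptable solutions, her promises constrain each other. We have shown that the resulting planning problem is \PSPACE-complete with only two types per agent, and that failing to solve it can cost almost the whole factor $n$ lost by a plain descending auction.

Several questions remain. We do not know whether the logarithmic gap in Theorem~\ref{thm:main}(a) is tight: is there an efficient OSP mechanism with ratio $O(\log|\F|)$ on listed instances with $\rho^*=1$? Our \PSPACE-hardness uses costs of exponentially different sizes, and our path auctions use directed cycles. It would be interesting to remove either feature. Finally, our lower bounds choose the bad profile after seeing the query, so they do not cover randomized mechanisms.

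\end{document}
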